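# The Complexity of Learning Chaotic Dynamics from Arbitrarily Long Experiments and Quantum Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Engelhardt showed that after $o(d^2/\log^2 d)$ queries to a Haar random unitary in dimension $d$, a learner predicts its action with fidelity at most $1-\Omega(1)$. We prove that the entanglement fidelity is $O((T+\chi+1)/d^2)$, even if each of the $T$ queries runs the dynamics for an unlimited time in either direction, and even if the learner starts with quantum advice of Holevo information $\chi$. This follows from a bound for every Hamiltonian with a Haar random eigenbasis: without advice, the fidelity exceeds the normalized spectral form factor by at most $O((T+1)/d^2)$. We give a matching learner for spread-out spectra, including that of the Gaussian unitary ensemble. For unit-time queries to a Haar random unitary and its inverse or conjugate we obtain the sharp leading constant, and we show that advice and queries are superadditive.

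## 1 Introduction

Computational complexity has become a standard language for describing what an observer can know about a black hole. Yang and Engelhardt [1] phrased one such limitation as a learning problem. An algorithm experiments with the time evolution $U$, loses access to it, and must then reproduce its action on a fresh random state. For Haar random $U$ in dimension $d$, their main theorem says that $o(d^2/\log^2 d)$ queries leave the average fidelity at most $1-\Omega(1)$.

Their proof counts exchanged qubits, so it applies to very general oracles, but its conclusion is weak. A much stronger bound, $(T+1)/d^2$ for the entanglement fidelity, is known when the learner has nothing except $T$ applications of a Haar random $U$ [2, 3]. That model leaves out three features of the physical problem. An experimenter can choose how long to wait. An experimenter may have prior knowledge of the system. Finally, chaotic systems are usually modeled by random Hamiltonians [4, 5], whose evolution operators are not Haar distributed.

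Does learning remain equally hard when all three are allowed? We show that it does, up to a constant factor.

Let $H=V\,\mathrm{diag}(E_1,\dots,E_d)\,V^\dagger$, where $V$ is Haar random and the energies are arbitrary and public. The target is $U=e^{-iHt}$, or more generally $U=V\Lambda V^\dagger$ for any diagonal unitary $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The learner has the following resources.

1. **Advice.** It starts with a quantum state that depends arbitrarily on $V$ and has Holevo information $\chi$. For $S$ qubits, $\chi\le S\log 2$.
2. **Queries.** It makes $T$ adaptive *spectral queries* (Definition 1). One query can apply $e^{-iHs}$ for any real $s$, apply a superposition of such evolutions, or measure the energy exactly.
3. **Memory.** It has unlimited computation and keeps its quantum memory until the test state arrives.

We measure success by the average entanglement fidelity $F$ between the learner's channel and $U$. The fidelity on a Haar random state, used in [1], is $(dF+1)/(d+1)$. Two features of the spectrum enter the bound:
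$$F_0=\frac{|\mathrm{Tr}\,U|^2}{d^2},\qquad r=\min_{\zeta\in\mathbb C}\max_k|\lambda_k-\zeta|\le 1 .$$
Here $F_0$ is the normalized spectral form factor. It is the fidelity of the learner that returns the test state untouched.

**Theorem 1 (Hardness of Learning Dynamics with a Random Eigenbasis).** *For every $d\ge2$ and every spectrum, a learner with $T$ spectral queries and advice of Holevo information $\chi$ satisfies*
$$\sqrt F\;\le\;\sqrt{F_0+\frac{256\,r^2(T+1)}{d^2}}\;+\;\frac{16\,r\sqrt\chi}{d}.$$
*If $U$ is Haar random, then $F\le 514\,(T+\chi+1)/d^2$.*

In the Haar case, the fidelity therefore tends to zero whenever $T+\chi=o(d^2)$, even if a query may apply any power of $U$. This contains the main theorem of [1], including its version for general communication protocols (Remark 1).

The dependence on $T$ is optimal. Choose the global phase so that $\mathrm{Tr}\,U\ge0$, and put $\sigma^2=\frac1d\sum_k(\mathrm{Im}\,\lambda_k)^2$.

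**Theorem 2 (A Matching Learner).** *There is an absolute constant $c>0$ with the following property. For every spectrum with $r>0$ and every $1\le T\le d^2$, some learner with $T$ spectral queries and no advice achieves*
$$F\;\ge\;F_0+c\,(\sigma/r)^8\,\frac{r^2T}{d^2}.$$

Whenever $\sigma$ and $r$ are comparable, the optimal fidelity without advice is thus $F_0+\Theta(r^2T/d^2)$.

For example, draw $H$ from the Gaussian unitary ensemble with limiting spectrum $[-2,2]$, and fix $t>0$. With probability tending to one, $r\le\min(1,3t)$. Also $\sigma^2\ge\frac12(1-|\mathrm{Tr}\,U^2|/d)$, which is $\Omega(\min(1,t^2))$ by the semicircle law. For such spectra the optimum is
$$F_0+\Theta\big(\min(1,t^2)\,T/d^2\big),\qquad 1\le T\le d^2,$$
with constants independent of $t$.

For Haar random $U$ and queries of unit duration we can also determine the constant.

**Theorem 3 (Sharp Constants for Haar Random Unitaries).** *Let $U$ be Haar random. Consider learners with advice of Holevo information $\chi$, with $T_+$ queries to $U$ or $U^{\mathsf T}$, and with $T_-$ queries to $U^\dagger$ or $\bar U$. Queries may be controlled. Put $T=T_++T_-$.*

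*(a) Every such learner satisfies*
$$d^2F\le\big(\sqrt{T_+}+\sqrt{T_-}\big)^2+1+\chi+\sqrt{2(T+1)\chi}.$$

*(b) Let $T_+\ge T_-\ge1$ and $T<d$. Without advice one can achieve $d^2F\ge T+\sqrt{T_+T_-}$, and also $d^2F\ge(1-o(1))(\sqrt{T_+}+\sqrt{T_-})^2$ as $T_-\to\infty$. The same values can be achieved using only $T_+$ queries to $U$ and advice of dimension $d^{2T_-}$.*

The known bound $(T+1)/d^2$ is the case $T_-=\chi=0$ of part (a).

Part (b) shows that advice and queries are superadditive. Advice of $2\log_2d$ qubits gives $d^2F=O(\log d)$ on its own. Added to $T_+$ queries, it raises $d^2F$ by at least $\sqrt{T_+}$. More generally, in the range of part (b), the term $\sqrt{2(T+1)\chi}$ is necessary up to a factor $O(\sqrt{\log d})$.

We do not claim that the constant $256$ is optimal. We also leave open whether the cross term between $F_0$ and $\chi$, which appears on squaring Theorem 1, is needed.

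**Organization.** Section 1.1 discusses earlier work and Section 2 outlines the proofs. Section 3 defines the model and collects tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. Two calculations are placed in Appendix A.

### 1.1 Relation to Prior Work in Learning Theory

**Learning from unit-time queries.** Bisio, Chiribella, D'Ariano, Facchini and Perinotti [2] showed that estimation is the optimal way to learn a unitary drawn from a group. They raised the case of families that do not form a group, such as the conjugacy classes in Theorem 1.

Yoshida, Koizumi, Studziński, Quintino and Murao [3] identified the optimal fidelity for Haar random $U$ with that of port-based teleportation with $T+1$ ports. This gives $F\le(T+1)/d^2$, with equality for $T<d$. Query-optimal tomography in diamond distance is treated in [6, 7]. These results charge $s$ queries for $U^s$ and allow no advice.

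For evolutions of arbitrary duration, Bluhm, Caro and Oufkir [8] proved worst-case query lower bounds of order $d^2$, up to logarithms, for outputting a classical description of a Hamiltonian.

**Advice without queries.** When $T=0$, our learner is a programmable quantum processor. Program sizes are bounded in [9, 10, 11]. Our concern is the combination of a program with queries. By Theorem 3(b), a bound for the combination cannot be obtained by adding the optimal bounds for the two resources.

**Sources of the techniques.**

- Bounding the degree of a query algorithm is the polynomial method [12].
- Splitting into row and column parts comes from noncommutative Khintchine inequalities [13].
- The generating function in Appendix A.1 is that of Perelomov and Popov [14].
- Handling advice through high moments is in the spirit of [15].
- The learner of Theorem 2 is a weighted form of density matrix exponentiation [16].
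- Lemma 6 is an operator version of the optimality argument in [2].
- The gain from conjugate queries is analogous to the gain from phase-conjugate inputs found by Cerf and Iblisdir [17].

## 2 Technical Overview

**Fidelity as a norm.** Without advice, the purified memory is a vector-valued function $\Psi(V)$. The fidelity is $\|M\Psi\|^2/d^2$, where $M=\sum_{ij}\bar U_{ij}W_{ij}$ and the operators $W_{ij}$ describe the predictor. A long evolution has high degree in $U$, but it has degree one in $V$ and one in $\bar V$. We therefore bound $M$ on functions of low degree in $V$.

**Splitting a matrix entry.** Multiplication by a conjugated entry of a Haar random unitary lowers one coordinate of a highest weight. We split this operator into two parts. The first is small on functions of low degree, and the second has an adjoint that is small on them. Cauchy–Schwarz then controls any expression that is linear in these entries.

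**Linearizing the target.** The target $V\Lambda V^\dagger$ is quadratic in $V$. However, the traceless part of $\Lambda$ is a constant multiple of an average of off-diagonal blocks $P\Lambda P^\perp$. If we rotate only the range of $P$, such a block depends linearly on the rotation, and the splitting applies.

**Recovering the form factor.** The predictor has a part that leaves the test state alone and a part that acts on it. Their squared weights sum to at most one. The first earns amplitude $|\mathrm{Tr}\,U|$ and the second earns $O(r\sqrt{T+1})$, so the two contributions add in quadrature.

**Adding advice.** Advice need not have low degree. But each application of $M$ or $M^\dagger$ raises the degree by only one, so we can bound every moment of $M^\dagger M$ for a *fixed* initial state. An entropy inequality transfers these bounds to the actual advice.

## 3 Preliminaries

**Notation.** Logarithms are natural unless marked. For functions on a unitary group with values in a Hilbert space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ include the Haar average. Such a function has *degree $(p,q)$* if it is a polynomial of degree at most $p$ in the matrix entries and at most $q$ in their conjugates. *Degree $n$* means degree $(n,n)$. Registers have finite but unrestricted dimension.

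### 3.1 The Learning Model

Let $v_1,\dots,v_d$ be the columns of $V$.

**Definition 1 (Spectral Queries).** A spectral query applies $\sum_k|v_k\rangle\langle v_k|\otimes G_k$, where the $G_k$ are unitaries of the learner's choice on its other registers.

For example, $G_k=\sum_se^{-iE_ks}|s\rangle\langle s|$ gives evolution for a time stored in a clock register. The only property used in Theorem 1 is that a query has degree $1$ in $V$.

**Definition 2 (Learner).** A learner receives a state $\rho_V$ with Holevo information $\chi=\mathbb E\,D(\rho_V\|\bar\rho)$, where $\bar\rho=\mathbb E\rho_V$. It applies $T$ queries interleaved with fixed channels. It then applies a fixed channel to its memory and the test system, and outputs a $d$-dimensional system. If the resulting channel on the test system has Kraus operators $K_x$, then $F=d^{-2}\,\mathbb E\sum_x|\mathrm{Tr}\,U^\dagger K_x|^2$.

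Dilate all channels. The query phase becomes an isometry $A(V)$ of degree $T$ from the advice space into a memory $\mathcal K$. The prediction phase becomes a fixed isometry
$$W=\sum_{ij}|i\rangle\langle j|\otimes W_{ij}:\ \mathbb C^d\otimes\mathcal K\to\mathbb C^d\otimes\mathcal K'.$$
For any $d\times d$ matrix $B$ and any block operator $W$, define the operator-valued function
$$M[B,W](V)=\mathrm{Tr}_1\big[(VB^\dagger V^\dagger\otimes I)W\big].$$
Put $M=M[\Lambda,W]=\sum_{ij}\bar U_{ij}W_{ij}$. A pure memory state $\xi$ gives Kraus operators $K_x=(I\otimes\langle x|)W(I\otimes|\xi\rangle)$, for which $\mathrm{Tr}\,U^\dagger K_x=\langle x|M|\xi\rangle$. Hence
$$d^2F=\mathbb E\,\mathrm{Tr}\big[A\rho_VA^\dagger\,M^\dagger M\big].\tag{1}$$
Since $\|W\|\le1$, taking partial traces of $W^\dagger W$ and $WW^\dagger$ gives
$$\sum_{ij}W_{ij}^\dagger W_{ij}\le dI,\qquad\sum_{ij}W_{ij}W_{ij}^\dagger\le dI.\tag{2}$$
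For Theorem 3 we use the same description with $U$ as the Haar random variable. There $A(U)$ has degree $(T_+,T_-)$.

### 3.2 Fourier Analysis on the Unitary Group

We use standard facts from [18]. The irreducible representations $\pi_\nu$ of $\mathrm U(m)$ are indexed by highest weights, which are nonincreasing vectors $\nu\in\mathbb Z^m$. Write $|\nu|=\sum_i|\nu_i|$ and $\ell_i=\nu_i+m-i$. The dimension of $\pi_\nu$ is
$$d_\nu=\prod_{i<j}\frac{\ell_i-\ell_j}{j-i}.$$
By the Peter–Weyl theorem, $L^2(\mathrm U(m))=\bigoplus_\nu\mathcal L_\nu$, where $\mathcal L_\nu$ has the orthonormal basis $\sqrt{d_\nu}\,\pi_\nu(Y)_{xy}$. Under left and right translations together, the spaces $\mathcal L_\nu$ are irreducible and pairwise inequivalent. Let $\Pi_\nu$ be the projection onto $\mathcal L_\nu$.

By Pieri's rule, $\bar Y\otimes\pi_\nu(Y)$ is the direct sum of the representations $\pi_{\nu-e_i}(Y)$ for which $\nu-e_i$ is nonincreasing. Tensoring with $Y$ gives the weights $\nu+e_i$ instead. Thus a function of degree $(p,q)$ is supported on weights whose positive entries sum to at most $p$ and whose negative entries sum to at least $-q$.

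**Lemma 1.** *Let $\nu'=\nu-e_i$ be a highest weight. There are $d_\nu\times d_{\nu'}$ matrices $C_1,\dots,C_m$ with $\sum_aC_a^\dagger C_a=I$ and $\sum_aC_aC_a^\dagger=(d_{\nu'}/d_\nu)I$ such that, in the bases above,*
$$\Pi_{\nu'}\bar Y_{ab}\Pi_\nu=\sqrt{d_\nu/d_{\nu'}}\;C_a^{\mathsf T}\otimes C_b^\dagger.$$
*In particular, $\sum_{ab}\|\Pi_{\nu'}\bar Y_{ab}\psi\|^2=(d_{\nu'}/d_\nu)\|\psi\|^2$ for $\psi\in\mathcal L_\nu$.*

*Proof.* Let $\sum_a|a\rangle\otimes C_a$ be an isometric intertwiner from $\pi_{\nu'}$ into $\bar Y\otimes\pi_\nu$. Isometry is the first identity. The matrix $\sum_aC_aC_a^\dagger$ commutes with $\pi_\nu$ and has trace $d_{\nu'}$, which gives the second. The $\nu'$ component of $\bar Y_{ab}\pi_\nu(Y)$ is $C_a\pi_{\nu'}(Y)C_b^\dagger$. Reading off its entries gives the displayed formula. The last claim follows by applying the second identity to each tensor factor. ∎

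### 3.3 Information Theory

**Lemma 2.** *Let $Q(V)$ be a Hermitian operator on $\mathcal K$ and let $\alpha>0$. Suppose that $\langle A\xi,e^{\beta Q}A\xi\rangle\le(1-\beta)^{-\alpha}$ for every fixed unit vector $\xi$ and every $\beta\in(0,1)$. Then*
$$\mathbb E\,\mathrm{Tr}[A\rho_VA^\dagger Q]\le\alpha+\sqrt{2\alpha\chi}+\chi.$$

*Proof.* Fix $V$, apply $A(V)$ and measure $Q(V)$. Monotonicity of relative entropy and the classical inequality $\mathbb E_pf\le D(p\|q)+\log\mathbb E_qe^f$ give
$$\beta\,\mathrm{Tr}[A\rho_VA^\dagger Q]\le D(\rho_V\|\bar\rho)+\log\mathrm{Tr}[A\bar\rho A^\dagger e^{\beta Q}].$$
Average over $V$, use concavity of the logarithm, and decompose $\bar\rho$ into pure states. If $x$ is the quantity to be bounded, we obtain
$$\beta x\le\chi-\alpha\log(1-\beta)\le\chi+\alpha\beta+\frac{\alpha\beta^2}{2(1-\beta)}.$$
With $\gamma=\beta/(1-\beta)$ this reads $x\le\alpha+\chi+\chi/\gamma+\alpha\gamma/2$. Take the infimum over $\gamma>0$. ∎

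## 4 Hardness of Learning Dynamics with a Random Eigenbasis

We prove three lemmas and then combine them. The first concerns a single Haar random matrix and does not involve the learner.

**Lemma 3 (Splitting).** *On $L^2(\mathrm U(m))$, multiplication by $\bar Y_{ab}$ can be written as $X_{ab}+Z_{ab}$ so that every scalar or vector-valued $\psi$ of degree $n$ satisfies*
$$\sum_{ab}\|X_{ab}\psi\|^2\le\frac{8n}{m}\|\psi\|^2,\qquad\sum_{ab}\|Z_{ab}^\dagger\psi\|^2\le\frac{8n}{m}\|\psi\|^2.$$

*Proof.* Let $w(\ell)=\min(1,\max(0,\ell/m))$. Define
$$X_{ab}=\sum_{\nu,i}w(\nu_i+m-i)\,\Pi_{\nu-e_i}\bar Y_{ab}\Pi_\nu,\qquad Z_{ab}=\bar Y_{ab}-X_{ab}.$$
Left and right translations mix the operators $X_{ab}$ unitarily. So $\sum_{ab}X_{ab}^\dagger X_{ab}$ commutes with translations, preserves each $\mathcal L_\nu$, and is scalar there. Put $p_i=d_{\nu-e_i}/d_\nu$, with $p_i=0$ if $\nu-e_i$ is not a highest weight. By Lemma 1 the scalar is
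$$\sum_ip_i\,w(\ell_i)^2\le2\sum_ip_i\frac{\ell_i^2}{m^2+\ell_i^2}.$$
Appendix A.1 proves that
$$\sum_ip_i\frac{\ell_i^2}{m^2+\ell_i^2}\le\frac{2|\nu|}{m}.\tag{3}$$
A function of degree $n$ is supported on $|\nu|\le2n$, so the first inequality follows.

Complex conjugation maps $\mathcal L_\nu$ to $\mathcal L_{\nu^*}$, where $\nu^*=(-\nu_m,\dots,-\nu_1)$. Call $\ell=\nu_i+m-i$ the label of the step $\nu\to\nu'=\nu-e_i$. Then the step $\nu'^*\to\nu^*$ has label $m-\ell$. Since $1-w(\ell)=w(m-\ell)$, we get $Z_{ab}^\dagger\psi=\overline{X_{ab}\bar\psi}$. The second inequality therefore follows from the first. ∎

Next we treat the traceless part $\Lambda_0=\Lambda-\frac{\mathrm{Tr}\Lambda}{d}I$ of the target. For any block operator $W$, write
$$N(W,\Psi)^2=\frac1d\sum_{ij}\|W_{ij}\Psi\|^2.$$

**Lemma 4 (The Traceless Part).** *Let $W$ be any fixed block operator, and let $\Phi,\Psi$ have degree $n$. Then*
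$$\big|\langle\Phi,M[\Lambda_0,W]\Psi\rangle\big|\le8r\sqrt n\,\Big(\|\Phi\|\,N(W,\Psi)+\|\Psi\|\,N(W^\dagger,\Phi)\Big).$$

*Proof.* Put $m=\lceil d/2\rceil$ and $\theta=m(d-m)/(d^2-1)\ge1/4$. Let $P$ be a uniformly random projector of rank $m$, independent of $V$, and let $P^\perp=I-P$.

The map $L\mapsto\mathbb E[PLP^\perp]$ on $d\times d$ matrices commutes with unitary conjugation, kills $I$, and has trace $m(d-m)$. By Schur's lemma,
$$\mathbb E[PLP^\perp]=\theta\Big(L-\frac{\mathrm{Tr}L}{d}I\Big),\qquad\mathbb E\|PLP^\perp\|_{\rm HS}^2\le\theta\|L\|_{\rm HS}^2.\tag{4}$$
The inequality follows by pairing the identity with $L$. It also holds with $P$ and $P^\perp$ exchanged, and for matrices whose entries are vectors. Put $B=P\Lambda P^\perp$. Then $\Lambda_0=\theta^{-1}\mathbb EB$. Moreover $\|B\|\le r$, because $B=P(\Lambda-\zeta I)P^\perp$ for every scalar $\zeta$.

*Linearization.* Fix $P$. Let $Y$ be a Haar random unitary on its range, and put $\tilde Y=Y\oplus I$. We may replace $V$ by $V\tilde Y$ in any Haar average. Since $\tilde YB\tilde Y^\dagger=YB$, in an orthonormal basis of the range of $P$ we have
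$$M[B,W](V\tilde Y)=\sum_{a,b=1}^m\bar Y_{ab}K_{ab},\qquad K=K(V)=PV^\dagger WVB^\dagger.$$
The operators $K_{ab}$ act on the memory and do not depend on $Y$.

Now fix $V$ as well. The functions $\psi(Y)=\Psi(V\tilde Y)$ and $\phi(Y)=\Phi(V\tilde Y)$ have degree $n$. Lemma 3 and Cauchy–Schwarz give
$$\begin{aligned}\Big|\sum_{ab}\langle\phi,\bar Y_{ab}K_{ab}\psi\rangle\Big|&\le\sum_{ab}|\langle K_{ab}^\dagger\phi,X_{ab}\psi\rangle|+\sum_{ab}|\langle Z_{ab}^\dagger\phi,K_{ab}\psi\rangle|\\&\le\sqrt{\frac{8n}{m}}\left[\|\psi\|\Big(\sum_{ab}\|K_{ab}^\dagger\phi\|^2\Big)^{1/2}+\|\phi\|\Big(\sum_{ab}\|K_{ab}\psi\|^2\Big)^{1/2}\right].\end{aligned}\tag{5}$$

*Averaging.* We have $K(V\tilde Y)=Y^\dagger K(V)$. So for any vector $\xi$, the sum $\sum_{ab}\|K_{ab}\xi\|^2$ is unchanged when $K(V)$ is replaced by $K(V\tilde Y)$. By Haar invariance,
$$\mathbb E_{P,V}\sum_{ab}\|K_{ab}\psi\|^2=\mathbb E_{P,V}\big\|PL(V)P^\perp B^\dagger\big\|_{\rm HS}^2,$$
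where $L(V)=V^\dagger\,(W_{ij}\Psi(V))_{ij}\,V$ is a matrix of vectors that does not depend on $P$. By (4), this is at most $r^2\theta d\,N(W,\Psi)^2$. The same argument applied to $K^\dagger=BV^\dagger W^\dagger VP$ gives
$$\mathbb E_{P,V}\sum_{ab}\|K_{ab}^\dagger\phi\|^2\le r^2\theta d\,N(W^\dagger,\Phi)^2.$$
Also $\mathbb E\|\psi\|^2=\|\Psi\|^2$ and $\mathbb E\|\phi\|^2=\|\Phi\|^2$.

Average (5) over $P$ and $V$ using Cauchy–Schwarz, and divide by $\theta$. The resulting prefactor is $r\sqrt{8nd/(m\theta)}\le8r\sqrt n$. ∎

**Lemma 5 (One Prediction).** *Let $W$ satisfy (2) and let $\Psi$ have degree $n$. Then*
$$\|M\Psi\|^2\le\big(|\mathrm{Tr}\Lambda|^2+256r^2(n+1)\big)\|\Psi\|^2.$$
*The same bound holds for $M^\dagger$.*

*Proof.* Assume $\|\Psi\|=1$ and $M\Psi\ne0$. Let $\Phi=M\Psi/\|M\Psi\|$, which has degree $n+1$. Put $W_0=\frac1d\sum_iW_{ii}$ and $W'=W-I\otimes W_0$. Since $\Lambda_0$ is traceless,
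$$M=\overline{\mathrm{Tr}\Lambda}\;W_0+M[\Lambda_0,W'].$$
Let $u=|\langle\Phi,W_0\Psi\rangle|$. By (2),
$$N(W',\Psi)^2=N(W,\Psi)^2-\|W_0\Psi\|^2\le1-u^2.$$
In the same way $N(W'^\dagger,\Phi)^2\le1-u^2$. Lemma 4 now gives
$$\|M\Psi\|\le|\mathrm{Tr}\Lambda|\,u+16r\sqrt{n+1}\,\sqrt{1-u^2}\le\sqrt{|\mathrm{Tr}\Lambda|^2+256r^2(n+1)}.$$
Finally, $M^\dagger=M[\Lambda^\dagger,W^\dagger]$. Taking adjoints preserves (2), $r$ and $|\mathrm{Tr}\Lambda|$. ∎

### 4.1 Proof of Theorem 1

If $r=0$, then $F_0=1$ and there is nothing to prove. Otherwise put $\kappa=256r^2$ and $\alpha=|\mathrm{Tr}\Lambda|^2/\kappa+T+1$.

For a fixed unit vector $\xi$, the function $\Psi=A\xi$ has norm one and degree $T$. The moment $\langle\Psi,(M^\dagger M)^q\Psi\rangle$ is the squared norm of the alternating product $\cdots MM^\dagger M\Psi$ with $q$ operator factors. Each factor raises the degree by at most one. By Lemma 5,
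$$\langle\Psi,(M^\dagger M)^q\Psi\rangle\le\kappa^q\,\alpha(\alpha+1)\cdots(\alpha+q-1).$$
Summing the binomial series gives $\langle\Psi,e^{\beta M^\dagger M/\kappa}\Psi\rangle\le(1-\beta)^{-\alpha}$. By (1) and Lemma 2,
$$d^2F\le\kappa\big(\alpha+\sqrt{2\alpha\chi}+\chi\big)\le\kappa\big(\sqrt\alpha+\sqrt\chi\big)^2.$$
This is the first claim.

A Haar random $U$ has the law of $V\Lambda V^\dagger$, with $V$ Haar random and independent of $\Lambda$, and it satisfies $\mathbb E|\mathrm{Tr}\Lambda|^2=1$. Condition on $\Lambda$, and let $\chi_\Lambda$ be the conditional Holevo information. The chain rule gives $\mathbb E\chi_\Lambda\le\chi$. Using $r\le1$ and $(x+y)^2\le2x^2+2y^2$, we obtain
$$d^2F\le2+512(T+1)+512\chi\le514(T+\chi+1).\qquad∎$$

**Remark 1 (The model of [1]).** In [1] the learner may name an operator $O$ that is not a contraction, provided its columns have norm at most about one. After rescaling, $W=\sum_OO\otimes|O\rangle\langle O|$ satisfies (2), which is the only property of $W$ that we used. Theorem 1 therefore also bounds $\mathbb E|\mathrm{Tr}\,U^\dagger O|^2/d^2$. The figure of merit in [1] is the mean of $(|\mathrm{Tr}\,U^\dagger O|^2+\mathrm{Tr}\,O^\dagger O)/(d(d+1))$, which exceeds this quantity by at most $O(1/d)$.

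General protocols are covered by treating the final memory as advice. Each qubit received from the oracle raises the Holevo information by at most $2\log2$, and no other step raises it.

**Remark 2 (Less random eigenbases).** Suppose $V$ has a law whose relative entropy with respect to Haar measure is $\Delta$. In Lemma 2, replace concavity of the logarithm by $\mathbb E\log f\le\Delta+\log\mathbb E_{\rm Haar}f$. The first bound of Theorem 1 then holds with $\chi+\Delta$ in place of $\chi$.

## 5 A Learner that Matches the Bound

The learner collects energy eigenstates and couples them weakly to the test system. We use Lemma 4 to control the error of a first-order expansion.

### 5.1 Proof of Theorem 2

Recall that $\mathrm{Tr}\Lambda=d\sqrt{F_0}\ge0$. Put $s_k=\mathrm{Im}\,\lambda_k$. The eigenvalues and their mean $\sqrt{F_0}$ lie in a disc of radius $r$. Hence $|s_k|\le2r$, and $\sigma\le r$ because the variance of the eigenvalues is at most $r^2$.

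**The learner.** Apply one query with $G_k|0\rangle=|k\rangle$ to half of each of $T$ maximally entangled pairs. This prepares
$$\Psi=\Big(d^{-1/2}\sum_k|k\rangle|v_k\rangle|\bar v_k\rangle\Big)^{\otimes T},$$
which has degree $T$. Controlled on the labels $k_1,\dots,k_T$, apply
$$W=e^{i\epsilon J},\qquad J=\sum_{j=1}^Ts_{k_j}\,\mathrm{SWAP}_{0j}.$$
Here $\mathrm{SWAP}_{0j}$ exchanges the test system with the register holding $v_{k_j}$, and $\epsilon>0$ is chosen below.

**Moments of $J$.** Let $[\,\cdot\,]$ denote expectation in the state $v_{k_0}\otimes\dots\otimes v_{k_T}$, averaged over independent uniform labels $k_0,\dots,k_T$. A permutation of the registers has expectation one if the labels are constant on its cycles, and zero otherwise. Since $T\le d^2$,
$$[J^2]=T\sigma^2+T(T-1)\sigma^2/d^2\le2Tr^2.$$
In the expansion of $J^4$ we group the index tuples by their number of distinct values.

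- At most $7T^2$ tuples have one or two distinct values.
- At most $6T^3$ tuples have three. The resulting permutation is even and moves every index that occurs once. So the labels are constant on its cycles with probability at most $d^{-2}$.
- At most $T^4$ tuples have four. The permutation is a 5-cycle, and the probability is $d^{-4}$.

Therefore $[J^4]\le14(2r)^4T^2$.

**The fidelity.** By (1), $\sqrt F\ge\frac1d\mathrm{Re}\langle\Psi,M\Psi\rangle$. Write $W=I+i\epsilon J+R$. Since $M[\Lambda_0,I]=0$, there are three contributions to the right side.

First, the scalar part of $\Lambda$ contributes
$$\sqrt{F_0}\,[\cos\epsilon J]\ge\sqrt{F_0}\,(1-\epsilon^2Tr^2).$$

Second, $M[\Lambda_0,i\epsilon J]$ contributes
$$\frac{\epsilon T}{d^2}\,\mathrm{Re}\sum_k i\,\big(\bar\lambda_k-\sqrt{F_0}\big)s_k=\frac{\epsilon T\sigma^2}{d}.$$

Third, $R^\dagger R=RR^\dagger\le\epsilon^4J^4/4$. So $N(R,\Psi)$ and $N(R^\dagger,\Psi)$ are at most $\epsilon^2[J^4]^{1/2}/2$. By Lemma 4, the contribution of $M[\Lambda_0,R]$ has modulus at most $120\,\epsilon^2r^3T^{3/2}/d$.

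Put $g=r\sqrt T/d$ and $\eta=(\sigma/r)^4\le1$. Adding the three contributions,
$$\sqrt F-\sqrt{F_0}\ge\frac{\epsilon T\sigma^2}{d}-\epsilon^2Tr^2\big(\sqrt{F_0}+120g\big).$$
For the best $\epsilon$, the right side equals
$$\delta=\frac{\eta g^2}{4(\sqrt{F_0}+120g)}.$$
If $\sqrt{F_0}\ge g$, then $F-F_0\ge2\sqrt{F_0}\,\delta\ge\eta g^2/242$. Otherwise $F-F_0\ge\delta^2\ge\eta^2g^2/484^2$. The theorem follows with $c=484^{-2}$. ∎

## 6 Hardness of Learning Random Unitaries with Sharp Constants

In this section functions depend on $U$, and the Fourier decomposition is taken in $U$. We now use $\|W\|\le1$, which is stronger than (2).

**Lemma 6.** *The block $\Pi_{\nu'}M\Pi_\nu$ vanishes unless $\nu'=\nu-e_i$ for some $i$. In that case its norm is at most one.*

*Proof.* The first claim is Pieri's rule. By Lemma 1, the block equals
$$\sqrt{d_\nu/d_{\nu'}}\,\sum_{ab}C_a^{\mathsf T}\otimes C_b^\dagger\otimes W_{ab}.$$
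The sum is a composition of three maps. First comes $\sum_b|b\rangle\otimes C_b^\dagger$ on the second factor, with norm $\sqrt{d_{\nu'}/d_\nu}$. Then comes $W$. Last comes $\sum_a\langle a|\otimes C_a^{\mathsf T}$ on the first factor, with norm one. ∎

Record a weight $\nu$ as the pair of partitions $(\nu^+,\nu^-)$ formed by its positive entries and by the absolute values of its negative entries. A step $\nu\to\nu-e_i$ either removes a box from $\nu^+$ or adds a box to $\nu^-$.

Take the set of *all* pairs of partitions as an orthonormal basis. Let $a$ send a pair to the sum of the pairs obtained by removing one box from the first partition. Let $b$ do the same for the second partition. Young's lattice is a differential poset [19]. This gives $[a,a^\dagger]=[b,b^\dagger]=1$, while $a,a^\dagger$ commute with $b,b^\dagger$. Put $z=a^\dagger+b$, which commutes with $z^\dagger$.

**Lemma 7.** *Let $\phi$ be a unit vector with nonnegative entries, supported on $|\nu^+|\le T_+$ and $|\nu^-|\le T_-$. For $0<\beta<1$,*
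$$\sum_{q\ge0}\frac{\beta^q}{q!}\langle\phi,(z^\dagger z)^q\phi\rangle\le(1-\beta)^{-(T+1)}\,e^{2\beta\sqrt{T_+T_-}}.$$

The proof is in Appendix A.2.

### 6.1 Proof of Theorem 3

**Part (a).** Let $\Psi=A\xi$ for a fixed unit vector $\xi$, and set $\phi(\nu)=\|\Pi_\nu\Psi\|$. This vector satisfies the hypotheses of Lemma 7.

Insert $\sum_\nu\Pi_\nu$ between all the factors of $\langle\Psi,(M^\dagger M)^q\Psi\rangle$. This gives a sum over paths of weights that alternately step down and up. By Lemma 6, a path from $\nu$ to $\nu'$ contributes at most $\phi(\nu)\phi(\nu')$ in modulus. Each downward step is counted by $z^\dagger$ and each upward step by $z$. Therefore
$$\langle\Psi,(M^\dagger M)^q\Psi\rangle\le\langle\phi,(zz^\dagger)^q\phi\rangle.$$
By Lemma 7, the operator $Q=M^\dagger M-2\sqrt{T_+T_-}\,I$ satisfies the hypothesis of Lemma 2 with $\alpha=T+1$. Together with (1), this proves (a).

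**Part (b).** We use the covariant estimation scheme of [2]. Let $\phi\ge0$ be a unit vector supported on weights that occur in $U^{\otimes T_+}\otimes\bar U^{\otimes T_-}$. Write $|L\rangle\!\rangle$ for the vectorization of a matrix $L$. Parallel queries prepare
$$\bigoplus_\nu\phi(\nu)\,d_\nu^{-1/2}\,|\pi_\nu(U)\rangle\!\rangle.$$
By Schur orthogonality, the vectors $\bigoplus_\nu d_\nu^{1/2}|\pi_\nu(\hat U)\rangle\!\rangle$ define a measurement. Its outcome $\hat U$ has Haar density $|\sum_\nu\phi(\nu)\mathrm{Tr}\,\pi_\nu(\hat U^\dagger U)|^2$. The learner applies $\hat U$ to the test state.

Since $T+1\le d$, every pair of partitions of total size at most $T+1$ is a highest weight of $\mathrm U(d)$. Pieri's rule and orthogonality of characters then give
$$d^2F=\|z\phi\|^2=\langle\phi,(a^\dagger a+b^\dagger b+1+a^\dagger b^\dagger+ab)\phi\rangle.$$
For $0\le j\le T_-$, let $\phi_j$ be the normalization of $(a^\dagger)^{T_+-j}(b^\dagger)^{T_--j}|\emptyset,\emptyset\rangle$. All its weights occur in $U^{\otimes T_+}\otimes\bar U^{\otimes T_-}$. For $2\le L\le T_-+1$, the choice $\phi=L^{-1/2}\sum_{j<L}\phi_j$ yields
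$$d^2F=T-L+2+\frac2L\sum_{j=0}^{L-2}\sqrt{(T_+-j)(T_--j)}.$$
Taking $L=2$ gives the first claim. Taking $L=\lfloor\sqrt{T_-}\rfloor+1$ gives the second.

Finally, the queries are parallel, so the queries to $\bar U$ can be made first. The state at that point is linear in $\bar U^{\otimes T_-}$, so it lies in a fixed subspace of dimension at most $d^{2T_-}$. It can therefore be supplied as advice of that dimension. ∎

## A Technical Parts of the Proofs

### A.1 Proof of Inequality (3)

Define
$$G_\nu(\zeta)=\prod_{j=1}^m\frac{\zeta-\ell_j-1}{\zeta-\ell_j}.$$
By the dimension formula, its residue at $\ell_j$ is $-p_j$. It tends to one at infinity, so
$$G_\nu(\zeta)=1-\sum_j\frac{p_j}{\zeta-\ell_j}.$$
Pieri's rule gives $\sum_jp_j=m$. Evaluating at the imaginary point $\zeta=\mathrm im$, we obtain
$$|G_\nu(\mathrm im)|\le2,\qquad 1-\mathrm{Im}\,G_\nu(\mathrm im)=\frac1m\sum_jp_j\frac{\ell_j^2}{m^2+\ell_j^2}.$$
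For $\nu=0$ the product telescopes to $(\zeta-m)/\zeta$, so $\mathrm{Im}\,G_0(\mathrm im)=1$.

If $\nu$ and $\nu+e_j$ are both highest weights, then
$$G_{\nu+e_j}(\zeta)=G_\nu(\zeta)\Big(1-\frac1{(\zeta-\ell_j-1)^2}\Big).$$
Their values at $\mathrm im$ therefore differ by at most $2/m^2$. Every $\nu$ is joined to $0$ by $|\nu|$ such steps, taken up or down through highest weights. Hence $1-\mathrm{Im}\,G_\nu(\mathrm im)\le2|\nu|/m^2$, which is (3). ∎

### A.2 Proof of Lemma 7

All matrices and vectors in the following series have nonnegative entries, so the series may be rearranged. Colons denote normal ordering. Wick's formula reads
$$(z^\dagger z)^q=\sum_{j=0}^q\binom qj^2(q-j)!\;{:}(z^\dagger z)^j{:}\,.$$
Put $\gamma=\beta/(1-\beta)$. Using $\sum_q\binom qj\beta^q=\beta^j(1-\beta)^{-j-1}$, we get
$$\sum_q\frac{\beta^q}{q!}(z^\dagger z)^q=\frac{{:}e^{\gamma z^\dagger z}{:}}{1-\beta}=\frac{e^{\gamma a^\dagger b^\dagger}\,\Gamma\,e^{\gamma ab}}{1-\beta},\qquad\Gamma=\sum_{p,q}\frac{\gamma^{p+q}}{p!\,q!}\,(a^\dagger)^pa^p(b^\dagger)^qb^q.$$

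By induction from $aa^\dagger=a^\dagger a+1$, the operator $a$ has norm $\sqrt x$ on partitions of size $x$. The same holds for $b$. The positive operator $\Gamma$ preserves both sizes, and on sizes $(x,y)$ its norm is at most
$$\sum_{p,q}\binom xp\binom yq\gamma^{p+q}=(1+\gamma)^{x+y}.$$
The vector $(ab)^j\phi$ has norm at most $(T_+T_-)^{j/2}$ and is supported on total size at most $T-2j$. Since $\gamma/(1+\gamma)=\beta$,
$$\|\Gamma^{1/2}e^{\gamma ab}\phi\|\le\sum_j\frac{\gamma^j}{j!}(T_+T_-)^{j/2}(1+\gamma)^{T/2-j}=(1-\beta)^{-T/2}e^{\beta\sqrt{T_+T_-}}.$$
Square this and divide by $1-\beta$. ∎
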